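# Technical Note—A Short Proof of Hung's Pivot Bound for the Assignment Problem

Claude

*Autonomous unpublished manuscript*

We give a short proof that Hung's primal simplex algorithm, started at any alternating path basis of an $n \times n$ assignment problem with integer costs, generates at most $n^3 \ln \Delta$ bases. Here $\Delta$ is the amount by which the starting objective value exceeds the optimum, and $\Delta \ge 2$, as in the original proof. Our proof rests on one invariant, which relates the depth of a node in the basis tree to the time at which it moved. It also gives the bound $n^2 + \frac12 n^3 \ln \Delta$ for $n \ge 2$ and $\Delta \ge 1$.

---

WE REVISIT the theorem of Hung [1983] that a particular primal simplex algorithm solves the assignment problem in at most $n^3 \ln \Delta$ pivots, for integer costs and an initial objective gap $\Delta \ge 2$. Other entering rules have since been shown to be polynomial (Orlin [1985], Ahuja and Orlin [1992]), and some need only $O(n^2)$ pivots (Akgül [1993], Sokkalingam et al. [1997]). Short pivot sequences guided by a known optimal solution also exist for wider classes of linear programs (Kukharenko and Sanità [2026], Sanità [2026]). These results do not analyze Hung's rule, for which his proof is the only one we know.

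The difficult part of the theorem is the bound on consecutive degenerate pivots. Following Cunningham [1979], Hung fixes the basis at which these pivots end and compares its dual variables with those of the earlier bases. That argument also needs an arc of the final basis to have been a candidate at the intermediate bases, a point asserted there without proof. We dispense with the final basis and show instead that *a node moved in the $s$th pass through the rows lands at depth greater than $s$*. Since no depth exceeds $n$, termination and the pivot count follow together. For the nondegenerate pivots, one identity replaces Hung's cost transformation and his sum of row minima.

The separate treatment of the two kinds of pivots and the geometric decrease of the gap are Hung's. The depth invariant adapts a familiar way of counting passes in the Bellman–Ford method (see Tarjan [1983], Chapter 7). Goldfarb et al. [1990] obtain a similar quadratic pivot count for shortest path simplex algorithms. None of these results is assumed below.

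## 1. THE ASSIGNMENT PROBLEM

Let $n \ge 2$ and let the costs $c_{ij}$ be integers. The problem is to minimize $C(x) = \sum_{i,j} c_{ij}x_{ij}$ subject to

$$\textstyle\sum_j x_{ij} = 1 \text{ for each origin } i, \qquad \sum_i x_{ij} = 1 \text{ for each destination } j, \qquad x \ge 0.$$

There are $n$ origins and $n$ destinations, and "row $i$" is the set of arcs $(i,j)$ at origin $i$. We recall, with proofs, what we need from Barr et al. [1977] and Cunningham [1976].

A basis is a spanning tree, which we root at origin 1. It is an "alternating path" (A-P) basis if every origin has exactly one child. Equivalently, the root has degree one and the other origins have degree two. Its basic solution $x$ assigns each origin to its child. This agrees with the usual definition, which asks for a feasible basis in which every arc from an origin to a child is positive. Indeed, under that definition no origin has two children, while each of the $n$ destinations has a parent.

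The dual variables are given by $u_1 = 0$ and $u_i + v_j = c_{ij}$ on the tree, so the dual variable of a node depends only on its path to the root. The reduced costs are $\bar c_{ij} = c_{ij} - u_i - v_j$. For feasible $y$, the sum $\sum_{i,j} \bar c_{ij}y_{ij}$ equals $C(y) - \sum_i u_i - \sum_j v_j$, and it vanishes at $y = x$. Hence

$$C(y) - C(x) = \textstyle\sum_{i,j} \bar c_{ij}\,y_{ij}. \tag{1}$$

In a pivot, an arc $(i,j)$ with $\bar c_{ij} = -\varepsilon < 0$ enters the basis, and the other arc at $i$ on the resulting circuit leaves. Every origin keeps its degree, so the new basis is again A-P. Call $j$ "below" $i$ if the path from $j$ to the root contains $i$. There are two cases.

*Nondegenerate pivot: $j$ is below $i$.* The arc from $i$ to its child leaves, and $j$ becomes the child of $i$. Thus $x_{ij}$ becomes 1, and by (1) the objective value falls by $\varepsilon$.

*Degenerate pivot: $j$ is not below $i$.* The arc from $i$ to its parent leaves, and the subtree rooted at $i$ is hung from $j$. The solution $x$ is unchanged. We say that the nodes of this subtree "move." The dual variables of its origins fall by $\varepsilon$, and those of its destinations rise by $\varepsilon$. A node that does not move keeps its path to the root, and therefore its dual variable.

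## 2. THE POLYNOMIAL SIMPLEX ALGORITHM

To "scan" row $i$ is to choose, among the arcs $(i,j)$ with $j$ not below $i$, one of least reduced cost, and to pivot on it if that cost is negative. The algorithm starts at any A-P basis and may break ties arbitrarily.

**Hung's Algorithm**

*Step 1:* Scan rows $2, \ldots, n$ in cyclic order until $n-1$ consecutive scans produce no pivot.

*Step 2:* Choose an arc of least reduced cost among all arcs. If that cost is nonnegative, stop; the basis is optimal by (1). Otherwise pivot on the arc and return to Step 1.

Step 1 is Hung's "Modified Row Most Negative" rule. He resumes scanning at the row after that of the last entering arc, but our proof allows any starting row. All pivots in Step 1 are degenerate. When Step 1 ends, every arc $(i,j)$ of negative reduced cost has $j$ below $i$ (in row 1 this is automatic), so a pivot in Step 2 is nondegenerate.

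THEOREM 1. *Each execution of Step 1 ends after at most $n(n-1)/2$ pivots.*

*Proof.* Divide the scans into "passes" of $n-1$ consecutive scans, so that a complete pass visits each of the rows $2, \ldots, n$ once. The "depth" of a node is the number of origins on its path to the root, ends included. We show by induction over the pivots that

$$\text{a node that moves in pass } s \text{ lands at depth greater than } s. \tag{2}$$

Let $(i,j)$ enter in pass $s$. The nodes that move land deeper than $j$, so it suffices to show that $j$ has depth at least $s$. This is clear if $s = 1$.

If $s > 1$, then $j$ has moved since the start of the scan of row $i$ in pass $s-1$. For otherwise $j$ had its present path to the root, which avoids $i$, and so $(i,j)$ was a candidate in that scan. The scan left every candidate with nonnegative reduced cost. Since then $v_j$ would not have changed and $u_i$ has not risen, so $(i,j)$ could not enter now. Thus $j$ last moved in pass $s-1$ or $s$, and by induction its depth is at least $s$. This proves (2).

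At the end of pass $s$, every origin whose row was pivoted on in that pass has depth greater than $s$, by (2). If there is such an origin, its path to the root contains $s$ origins of depth at most $s$. Hence pass $s$ has at most $n-s$ pivots, and pass $n$, if reached, has none. The total is at most $(n-1) + \cdots + 1 = n(n-1)/2$. ∎

The main result follows.

THEOREM 2. *Let the algorithm start at any A-P basis, with basic solution $x^0$. Let $x^*$ be an optimal solution and let $\Delta = C(x^0) - C(x^*)$. If $\Delta \ge 1$, the algorithm stops at an optimal basis after generating at most $n^2 + \frac12 n^3 \ln \Delta$ bases, the first and last included. If $\Delta \ge 2$, it generates at most $n^3 \ln \Delta$ bases.*

*Proof.* Suppose Step 2 pivots on an arc of reduced cost $-\varepsilon$. No reduced cost is smaller, and the entries of $x^*$ sum to $n$, so (1) gives $C(x) - C(x^*) \le n\varepsilon$. The pivot lowers this gap by $\varepsilon$, and therefore multiplies it by at most $1 - 1/n < e^{-1/n}$. Step 1 leaves the gap unchanged.

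Just before the $t$th nondegenerate pivot the gap is a positive integer. Hence $1 \le \Delta e^{-(t-1)/n}$, that is, $t \le 1 + n \ln \Delta$. It follows that Step 1 is executed at most $2 + n \ln \Delta$ times. By Theorem 1, each execution meets at most $1 + n(n-1)/2 \le n^2/2$ bases, counting the one at which it starts. The product of these two numbers is the first bound.

Now let $\Delta \ge 2$. If $n \ge 3$, then $n \ln \Delta \ge 3 \ln 2 > 2$, so $n^2 < \frac12 n^3 \ln \Delta$ and the second bound follows. If $n = 2$, the algorithm meets at most two bases at each of the two extreme points, and $4 < 8 \ln 2$. ∎

The condition $\Delta \ge 2$ also appears in the last step of Hung's proof. It cannot be dropped, because $n^3 \ln \Delta$ is zero at $\Delta = 1$ and undefined at $\Delta = 0$. The first bound covers $\Delta = 1$. When $\Delta = 0$ no nondegenerate pivot is possible, and Theorem 1 bounds the whole run.

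A scan, including its pivot and the marking of the nodes below $i$, takes $O(n)$ arithmetic operations. Step 1 makes at most $n$ passes and Step 2 takes $O(n^2)$ operations, so for $\Delta \ge 1$ the total is $O(n^3 + n^4 \ln \Delta)$. Since $\Delta \le n(\max c_{ij} - \min c_{ij})$, this is polynomial in the length of the input.

## 3. CONCLUSION

Hung's theorem follows from the depth invariant (2) and the identity (1), with no change to his algorithm. The invariant concerns only the current tree and does not require integer costs. It also lowers the bound on consecutive degenerate pivots from $(n-1)^2$ to $n(n-1)/2$. The resulting total is still weaker than the $O(n^2)$ pivot bounds known for other entering rules.
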